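# Aligned Attention Keeps Copying: A Short Proof of Length Generalization for 2D-RoPE

Claude

*Autonomous unpublished manuscript*

## Abstract

Although a training loss on short strings never evaluates attention at long distances, Wen, Zhang, Chen and Lyu (2026) showed that its minimizers can copy much longer strings. Their theorem concerns a one-layer Transformer of dimension $d$ with random 2D-RoPE frequencies, trained on binary strings of length at most $L$ under a large $\ell_\infty$ constraint. It guarantees copying up to length $L^{\sqrt d/2}$. We give a short, self-contained proof. Jensen's inequality shows that every minimizer has a large attention margin on the training data. Adding the margin inequalities for the two bits shows that the attention is aligned with the source column, and the triangle inequality then rules out every other column. The proof uses the original assumptions with their stated constants, and it raises the guaranteed length to $e^{d/12}$.

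## 1 Introduction

Writing down an attention layer that copies long strings is easy once the positions are encoded suitably. It is harder to show that minimizing the loss on short strings must produce such a layer. Wen et al. (2026) proved a result of this kind for 2D-RoPE, their rotary encoding of text by row and column. With the input on one row and its copy on the next, the bit to be predicted lies directly above the current token. We call that position the *source*.

**Where the Difficulty Lies.** A minimizer need not resemble any hand-built solution. Its queries and keys may depend on the tokens, and its values are trained along with them. As a function of the column offset, each attention score is a trigonometric sum with unknown coefficients. The loss sees this sum at $O(L)$ offsets, and we must exclude a high peak at any of the far more numerous unseen ones.

**Our Method: Alignment with the Source Column.** After normalization, the column part of the score of bit $c$ at offset $t$ is an inner product $\langle w_c,u_t\rangle$. Here $\|w_c\|\le1$, and $u_t$ is a unit vector that depends only on the frequencies. The row part adds an unknown bias, which might favor either bit. When we add the margin inequalities for the targets $0$ and $1$, these biases cancel and leave

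$$\langle w_0,u_0\rangle+\langle w_1,u_0\rangle\ge1.86 .$$

Both $w_0$ and $w_1$ are therefore close to $u_0$. They cannot also be very close to $u_t$, because random frequencies keep $u_t$ away from $u_0$ for exponentially many $t$.

Our contributions are as follows.

- We replace the upper and lower expansions of the loss in the original proof by one use of Jensen's inequality (Appendix A.3).
- We pass from short strings to long ones by the alignment argument above (Appendix A.4).
- We obtain the theorem with the larger length $e^{d/12}$ and an explicit threshold for the norm constraint (Theorems 3.1 and A.4).

## 2 Related Works

**Positional Encodings and Length Generalization.** RoPE is due to Su et al. (2024). Wang et al. (2024) use nearly orthogonal random positional encodings to prove length generalization for sparse token selection. Han et al. (2026) study which positional kernels transfer to longer inputs, and distinguish the existence of such a kernel from its selection by training.

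**Constructions for Copying.** Jelassi et al. (2024) build a two-layer Transformer that copies by matching $n$-grams. Guo et al. (2026) handle arbitrary repetition with two layers by rotating the value vectors. These theorems exhibit good parameters, whereas the theorem considered here covers every constrained minimizer.

**Regularization Paths.** Comparing a minimizer with a large-margin competitor is a standard way to bound its margin (Rosset et al., 2003; Wei et al., 2019). Tarzanagh et al. (2023) develop this approach for softmax attention. Our first lemma belongs to the same line of argument.

**Comparison with Wen et al. (2026).** The only earlier proof we know is the original one, given through nine lemmas in their Appendices J.3 and J.4. We take four ideas from it: the route through a training margin, the competitor model, the probe strings with a long run of the wrong bit, and averaging over that run. Everything we use is proved below. There are two main differences.

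First, they use four lemmas to expand the logistic loss, bound it from above and below, and control the values. Jensen's inequality lets us cancel the loss function from the comparison, so no expansion is needed.

Second, they bound the score at an unseen offset by its maximum over the whole parameter cube. This requires a separate concentration bound for $\max\{|\cos|,|\sin|\}$. It also leaves little slack: the closing numerical inequality of that step needs $d>10^9$, and their proof allows the lower bound on $d$ to be enlarged at that point. Alignment replaces this bound by the triangle inequality and needs no such enlargement. We also replace their Dirichlet-kernel estimate by a second moment.

**Comparison with Singh et al. (2026).** For fixed-offset retrieval with ordinary RoPE, Singh et al. observe that the mean score attains its amplitude bound at the target exactly when the query and key phases are aligned. They assume this alignment for trained models and test it experimentally. In our setting, an approximate alignment is derived from optimality.

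## 3 Global Minimizers Copy Exponentially Long Strings

We work in the setting of Wen et al. (2026), which Appendix A.1 states in full. A one-layer 2D-RoPE Transformer of dimension $d$ is trained to copy binary strings of length at most $L$. Its population loss is $\mathcal L_L$, and $\Theta_M$ is the class of admissible parameters with $\|\theta\|_\infty\le M$.

**Theorem 3.1.** *Draw the frequencies $\beta_1,\dots,\beta_{d/2}$ independently and uniformly from $[0,2\pi]$, and let Assumptions A.1–A.3 hold. There is an $M_0$ such that the following holds with probability at least $1-3/d$. For all $M>M_0$, every minimizer of $\mathcal L_L$ over $\Theta_M$ copies every binary string of length at most $e^{d/12}$. Moreover, $e^{d/12}\ge L^{\sqrt d/2}$.*

With the length $L^{\sqrt d/2}$, this is Theorem 4.2 of Wen et al. (2026).

**Proof Sketch.** Normalize the attention scores so that their column part lies in $[-1,1]$. An explicit competitor has margin $14/15$ on the training data, so its output is always extremely close to the largest possible value. By Jensen's inequality the same holds for a minimizer on average, and hence on each of the finitely many training inputs. This forces a margin of $0.931$.

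Averaging over a run of wrong bits removes their column part. The source must therefore exceed their row part by $0.93$. Adding this inequality for the two bits gives $\langle w_c,u_0\rangle\ge0.86$. At any other offset in range, the column part is then at most $\|u_0+u_t\|-0.86\le0.929$, so the source still wins. Appendix A contains the complete proof.

## 4 Conclusion

Length generalization for one-layer 2D-RoPE follows from a geometric fact: a nearly maximal training margin aligns the attention with the source column. Our argument leaves three questions open. (i) Does gradient-based training reach an aligned solution? (ii) Can the zero-value assumption on the prompt tokens be removed? (iii) What holds for the deterministic frequencies used in practice?

## Appendix A: Minimizing the Loss Aligns Attention with the Source

### A.1 Theoretical Setup

Fix $a\ge1$, $b=a+2$, and a dimension $d=4m\ge a+b+2$. Logarithms are natural. For a bit $c$, write $\bar c=1-c$.

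**Copy Task.** The vocabulary consists of $0$, $1$, and distinct prompt tokens $\mathtt A_1,\dots,\mathtt A_a,\mathtt B_1,\dots,\mathtt B_b$. The token $\mathtt B_1$ is the line break. A *pair* $(s,i)$ is a nonempty binary string $s$ together with an index $1\le i\le|s|$. It is a *training pair* if $|s|\le L$. Its target is $s_i$, and its input occupies two rows:

$$
\begin{array}{l}
\mathtt A_1,\dots,\mathtt A_a,\ s_1,\dots,s_{|s|},\ \mathtt B_1,\\
\mathtt B_2,\dots,\mathtt B_b,\ s_1,\dots,s_{i-1}.
\end{array}
$$

The last position is the *query*. It holds $\mathtt B_b$ if $i=1$ and $s_{i-1}$ otherwise. Since $b=a+2$, it lies directly below the first-row position of $s_i$, which is the *source*.

Every position, including the query, is a *key*. The *offset* $(t,r)$ of a key is the query's column and row minus its own. The source has offset $(0,1)$, the query has offset $(0,0)$, and no other key has $t=0$. A key is *right* if it holds $s_i$ and *wrong* if it holds $\bar s_i$. Prompt tokens are neither.

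**Architecture.** The parameters are $\theta=(Q,K,V)$, with $Q,K\in\mathbb R^{d\times d}$ and $V\in\mathbb R^{2\times d}$. Embeddings are one-hot. Each token $C$ thus has its own rows $q_C,k_C\in\mathbb R^d$ of $Q,K$ and its own value vector, a column of $V$.

We read consecutive pairs of real coordinates as complex numbers, so that a RoPE rotation is multiplication by a phase. The attention logit from query token $x$ to token $C$ at offset $(t,r)$ is

$$
\operatorname{Re}\sum_{j=1}^{m}q_{x,j}\overline{k_{C,j}}\,e^{\mathrm it\beta_j}
+\operatorname{Re}\sum_{j=m+1}^{2m}q_{x,j}\overline{k_{C,j}}\,e^{\mathrm ir\beta_j}.
\tag{1}
$$

The frequencies $\beta_j$ are independent and uniform on $[0,2\pi]$. The attention weights are the softmax of (1) over the keys. The weighted average of the value vectors gives the output logits for $0$ and $1$.

Let $z(s,i)$ be the output logit of $s_i$ minus that of $\bar s_i$. The model *copies* $s$ if $z(s,i)>0$ for every $i$, that is, if it gives each target probability greater than $1/2$.

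**Population Loss.** Draw $s$ from a distribution $\mathcal D$ on nonempty binary strings of length at most $L$, and draw $i$ uniformly from $\{1,\dots,|s|\}$. The cross-entropy loss is

$$\mathcal L_L(\theta)=\mathbb E\,\varphi(z(s,i)),\qquad \varphi(z)=\log(1+e^{-z}).$$

The following three assumptions are those of Wen et al. (2026).

**Assumption A.1.** For some $p>0$, each nonempty binary string of length at most $L$ has probability at least $Lp$. In particular, each training pair has probability at least $p$.

**Assumption A.2.** $L>d^4$, $d>\log^3L$, and $L,d>10000+a+b$.

**Assumption A.3.** The value vectors of the prompt tokens are fixed at zero.

Let $\Theta_M$ be the set of parameters satisfying Assumption A.3 whose real entries all lie in $[-M,M]$. This set is compact, so minimizers exist. Put

$$T=2L+a+b,\qquad N=e^{d/12},\qquad \Lambda=2mM^2 .$$

A training pair has at most $T$ keys.

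**Theorem A.4** (Detailed Version of Theorem 3.1). *Let $L\ge3$, and let Assumptions A.1 and A.3 hold. Outside an event of probability at most*

$$\eta=(L+a+1)e^{-d/900}+e^{-d/150}+\frac{10^6}{L-2},$$

*the following is true. For every $M>0$ such that*

$$e^{\Lambda/1000}>4T^2N/p, \tag{2}$$

*every minimizer of $\mathcal L_L$ over $\Theta_M$ copies all binary strings of length at most $N$. If Assumption A.2 also holds, then $\eta\le3/d$ and $N\ge L^{\sqrt d/2}$.*

### A.2 Scores Are Inner Products

Give $\mathbb C^m$ the real inner product $\langle w,u\rangle=\operatorname{Re}\sum_j\overline{w_j}u_j$, and define

$$
u_t=\frac{(e^{\mathrm it\beta_j})_{j\le m}}{\sqrt m},\qquad
\kappa(t)=\frac1m\sum_{j=1}^m\cos(t\beta_j),\qquad
\kappa'(r)=\frac1m\sum_{j=m+1}^{2m}\cos(r\beta_j).
$$

The $u_t$ are unit vectors, and $\langle u_t,u_{t'}\rangle=\kappa(t-t')$.

The *score* of a key is its attention logit (1) divided by $\Lambda$. For a fixed query token $x$, the score of bit $c$ at offset $(t,r)$ has the form

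$$\langle w_c,u_t\rangle+y_c(r),\qquad \|w_c\|\le1. \tag{3}$$

Here $y_c(r)$ is the normalized second sum in (1), and $w_{c,j}=\overline{q_{x,j}}k_{c,j}/(2M^2\sqrt m)$. The norm bound holds because $|q_{x,j}|,|k_{c,j}|\le\sqrt2M$.

We use three properties of the frequencies. Lemma A.7 shows that they hold together with probability at least $1-\eta$.

- **(E1)** $\kappa'(1)\le1/15$, and $\kappa(t)\le1/15$ for all integers $t$ with $1\le|t|\le L+a$.
- **(E2)** $\kappa(t)\le3/5$ for all integers $t$ with $1\le|t|\le N$.
- **(E3)** The average of $u_t$ over any $L-2$ consecutive integers has norm at most $0.001$.

### A.3 Optimality Gives a Training Margin

For a given pair, let $A_c$ be the total attention weight on keys holding the bit $c$. Let $v_c\in[-2M,2M]$ be coordinate $c$ minus coordinate $\bar c$ of the value vector of $c$. By Assumption A.3, a pair with target $c$ satisfies

$$z=A_cv_c-A_{\bar c}v_{\bar c}\le2M. \tag{4}$$

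**Lemma A.5.** *Assume (E1) and (2). Every minimizer $\theta^*$ has $v_0,v_1\ge M$. On every training pair, its best right key outscores each wrong key by at least $0.931$.*

*Proof.* We compare $\theta^*$ with the competitor $\theta^\circ\in\Theta_M$ of Wen et al. All real entries of its key vectors equal $M$. Its query vectors have $M$ in the first $d/2$ real entries and $-M$ in the others. Its values are chosen so that $v_0=v_1=2M$.

Under $\theta^\circ$, any token at offset $(t,r)$ has score $\kappa(t)-\kappa'(r)$. The source scores $1-\kappa'(1)$. By (E1), the other first-row keys score at most $1/15-\kappa'(1)$. Second-row keys score at most $0$. The source therefore leads every other key by at least $14/15$, and the other keys have total weight at most $\mu:=Te^{-14\Lambda/15}$. By (4), the competitor has $z\ge2M(1-2\mu)$ on every training pair.

From now on, $z$, $A_c$ and $v_c$ refer to $\theta^*$. Since $\varphi$ is convex and strictly decreasing,

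$$\varphi(\mathbb Ez)\le\mathcal L_L(\theta^*)\le\mathcal L_L(\theta^\circ)\le\varphi\bigl(2M(1-2\mu)\bigr),$$

and hence $\mathbb E[2M-z]\le4M\mu$. The quantity $2M-z$ is nonnegative, and each training pair has probability at least $p$. Thus every training pair satisfies

$$z\ge2M(1-\delta),\qquad\delta:=2\mu/p, \tag{5}$$

where $\delta\le1/2$ by (2).

The one-bit string $c$ has $A_{\bar c}=0$, so (4) and (5) give $v_c\ge M$. As both $v_0$ and $v_1$ are positive, any training pair with target $c$ has $z\le2MA_c$, and so $A_c\ge1-\delta$. Some right key then has weight at least $1/(2T)$, while each wrong key has weight at most $\delta$. By (2), the ratio of these weights is at least

$$\frac1{2T\delta}=\frac{p}{4T^2}\,e^{14\Lambda/15}\ge e^{0.931\Lambda}.$$

Taking logarithms and dividing by $\Lambda$ gives the score gap. $\square$

### A.4 The Training Margin Forces Alignment

**Lemma A.6.** *Assume (E2) and (E3), and let $\theta\in\Theta_M$. Suppose that on every training pair the best right key outscores each wrong key by at least $0.931$. Then on every pair with $|s|\le N$, the source outscores each wrong key by at least $0.001$.*

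*Proof.* Fix the query token $x\in\{0,1,\mathtt B_b\}$, and use the notation (3). Let $R$ be the set of row offsets at which bits can occur, so $R=\{1\}$ if $x=\mathtt B_b$ and $R=\{0,1\}$ otherwise. For each bit $c$, define the *probe for $c$* to be the training pair

$$
(s,i)=\begin{cases}
(c\,\bar c^{\,L-2},\ 1)&\text{if }x=\mathtt B_b,\\
(\bar c^{\,L-2}\,x\,c,\ L)&\text{if }x\in\{0,1\},
\end{cases}
$$

where the exponent denotes repetition. It has query token $x$ and target $c$. Let $g_c$ be the score of its best right key.

For each $r\in R$, this probe has $L-2$ wrong keys in consecutive columns at row offset $r$. Average the margin inequality over these keys. Their mean column part is at least $-0.001$ by (E3), so

$$g_c\ge y_{\bar c}(r)+0.93\qquad(c\in\{0,1\},\ r\in R). \tag{6}$$

We claim that $g_c$ is the score of the source:

$$g_c=\langle w_c,u_0\rangle+y_c(1). \tag{7}$$

If $c\ne x$, the source is the only right key of the probe. If $c=x$, there are two more, the copies of $x$ at offsets $(1,1)$ and $(0,0)$. Both occur as wrong keys in the probe for $\bar x$. If either attained $g_x$, the margin in that probe and (6) would give

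$$g_{\bar x}\ge g_x+0.93\ge y_{\bar x}(1)+1.86 .$$

This is impossible, because (7) for $\bar x$ gives $g_{\bar x}\le y_{\bar x}(1)+1$. The claim follows.

Now substitute (7) into (6) with $r=1$, and add the inequalities for $c=0$ and $c=1$. The row terms cancel:

$$\langle w_0,u_0\rangle+\langle w_1,u_0\rangle\ge1.86 .$$

Each summand is at most $1$, so each is at least $0.86$. For $1\le|t|\le N$, property (E2) gives $\|u_0+u_t\|^2=2+2\kappa(t)\le3.2<1.789^2$. Hence, for both bits $c$,

$$\langle w_c,u_t\rangle\le\|u_0+u_t\|-\langle w_c,u_0\rangle\le0.929. \tag{8}$$

Finally, take any pair with $|s|\le N$, query token $x$, and target $c$. Its source has score $g_c$ by (7). Consider a wrong key at offset $(t,r)$, so that $|t|\le N$ and $r\in R$. If $t\ne0$, then by (8) and (6) its score is at most

$$0.929+y_{\bar c}(r)\le g_c-0.001 .$$

If $t=0$, this key is the query itself. It is then also a wrong key of the probe for $c$, and its score is at most $g_c-0.931$. $\square$

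### A.5 Proof of Theorems A.4 and 3.1

*Proof.* By Lemma A.7, properties (E1)–(E3) hold with probability at least $1-\eta$, and they do not involve $M$. Assume they hold, let $M$ satisfy (2), and take any minimizer.

A pair with $|s|\le N$ and target $c$ has at most $2N$ wrong keys. Lemmas A.5 and A.6, together with (2), give

$$A_{\bar c}\le2Ne^{-\Lambda/1000}A_c<A_c/2 .$$

Since $v_c\ge M$ and $v_{\bar c}\le2M$, equation (4) yields $z\ge M(A_c-2A_{\bar c})>0$. The minimizer therefore copies every string of length at most $N$.

Now let Assumption A.2 hold, and put $\ell=\log L$. Then $\ell>4\log10^4>36$, so

$$d>\ell^3>36\,\ell^2>1296\,\ell .$$

The bound $d>36\ell^2$ gives $\ell\sqrt d/2<d/12$, that is, $L^{\sqrt d/2}<N$. The bound $d>1296\,\ell$ gives

$$(L+a+1)e^{-d/900}\le2L\cdot L^{-1.44}<2d^{-1.76}<1/d .$$

The other two terms of $\eta$ are also below $1/d$, because $d>10^4$ and $L>d^4$. This proves Theorem A.4. Theorem 3.1 follows with

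$$M_0=\sqrt{\frac{2000}{d}\log\frac{4T^2N}{p}}.\qquad\square$$

### A.6 Technical Lemma

**Lemma A.7.** *Properties (E1)–(E3) hold together with probability at least $1-\eta$.*

*Proof.* For a uniform angle $\alpha$, the odd moments of $\cos\alpha$ vanish and $\mathbb E\cos^{2n}\alpha=\binom{2n}{n}4^{-n}$. Thus

$$\mathbb E\,e^{\lambda\cos\alpha}=\sum_{n\ge0}\frac{(\lambda^2/4)^n}{(n!)^2}\le e^{\lambda^2/4}.$$

For an integer $t\ne0$, the angles $t\beta_j$ are independent and uniform modulo $2\pi$. For $\varepsilon>0$, Markov's inequality applied to $e^{2\varepsilon m\kappa(t)}$ gives

$$\Pr[\kappa(t)\ge\varepsilon]\le e^{-m\varepsilon^2}=e^{-d\varepsilon^2/4},$$

and the same bound holds for $\kappa'(1)$. Since $\kappa$ is even, a union bound shows that (E1) fails with probability at most $(L+a+1)e^{-d/900}$. Likewise, (E2) fails with probability at most $Ne^{-9d/100}=e^{-d/150}$.

Every average in (E3) has the same squared norm, namely

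$$\frac1{(L-2)^2}\sum_{t,t'=1}^{L-2}\kappa(t-t').$$

The terms with $t\ne t'$ have mean zero, so its expectation is $1/(L-2)$. By Markov's inequality, (E3) fails with probability at most $10^6/(L-2)$. The three failure bounds sum to $\eta$. $\square$
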